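# A Sharp Efficiency Bound for CVaR Regression

Claude

*Autonomous unpublished manuscript*

**Abstract:** Conditional value-at-risk (CVaR) regression can be done by minimizing the Rockafellar error with linear programming. It does not always estimate the conditional CVaR. This paper asks how accurate it is when it does. For continuous, square-integrable conditional distributions with linear CVaR, we show that the regression is correct for all finite designs exactly when the upper tail of the error does not depend on the factors. In this model, assume independent, identically distributed observations, bounded factors, and a tail with a density and a finite second moment. We find the exact worst-case asymptotic efficiency of the slopes relative to two-step expected shortfall regression. It increases with the confidence level $\alpha$, is about $0.910$ at $\alpha=0.9$, and tends to $\frac{64}{9}\left(\Gamma(2/3)/\Gamma(1/3)\right)^3\approx0.918$. The least favorable tail is a squared Airy function. The efficiency has no upper bound, and it is at least one for tails with a nonincreasing hazard rate. We also give a reweighted Rockafellar error with the same statistic and a linear program of the same size. Under the same assumptions, its efficiency is never below one.

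**Keywords:** CVaR; expected shortfall; superquantile regression; quadrangle; Rockafellar error; rank regression; asymptotic relative efficiency; Airy function

## 1. Introduction

The main result can be outlined briefly. Suppose that the regression error has the same upper tail for all values of the factors. Under mild assumptions, at any confidence level $\alpha\ge0.9$, CVaR regression asymptotically needs less than 10% more observations than two-step expected shortfall (ES) regression to estimate the slopes equally well. For some tails it needs arbitrarily fewer. We compute the worst case exactly for every $\alpha$.

CVaR regression was introduced by Rockafellar et al. (2014) within the quadrangle theory of Rockafellar and Uryasev (2013). It recovers the conditional CVaR when the error is independent of the factors. Golodnikov et al. (2019) proved that, on a finite sample, it is equivalent to minimizing the Rockafellar error with explicit weights and confidence levels, which they called Set 1 of parameters. They also gave a Set 2 with the same deviation.

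The statistical literature estimates the same function by other methods. These include joint quantile and ES regression (Dimitriadis and Bayer (2019)) and two-step ES regression (Barendse (2020), He et al. (2023)). Li et al. (2026) showed by a counterexample that CVaR regression can miss the conditional CVaR, and proposed a new estimator. In the homoscedastic model, they found that their estimator and three others, including the two-step estimator, have the same asymptotic covariance, which the joint estimators do not improve. CVaR regression is not in that comparison. To our knowledge, its efficiency has not been studied.

We prove the following.

- CVaR regression is correct for all finite designs if and only if the error tail does not depend on the factors. The conditional distributions are assumed continuous and square integrable (Theorem 1).
- In this model, with bounded factors and a tail density, the slopes are asymptotically normal, or converge faster than $n^{-1/2}$. The density need not be smooth, and the distribution below the $\alpha$-quantile may depend on the factors arbitrarily (Theorem 2).
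- Over tails with a finite second moment, the worst-case efficiency has a closed form in Airy functions (Theorem 3). This is the main result.
- Within a natural class of weights, exactly one choice removes the loss of efficiency (Theorem 4).

The link to earlier statistical work is that the mixed CVaR deviation is a rank dispersion in the sense of Jaeckel (1972). For CVaR regression, the scores are a truncated form of those of Savage (1956). Theorem 3 is thus a counterpart of the bound $0.864$ of Hodges and Lehmann (1956) for Wilcoxon scores. Other bounds for rank scores are in Gastwirth (1970) and Hallin et al. (2013), and Zou and Yuan (2008) gave one for composite quantile regression.

Theorem 4 is a counterpart of the theorem of Chernoff and Savage (1958). For regular densities, its inequality is an instance of the comparison of rank estimators with linear combinations of order statistics by Scholz (1974). What we add there is the identification of the weights, their uniqueness, an exact linear program with the CVaR statistic, and the removal of smoothness assumptions. Our Lemma 2 adapts the convexity argument of Gastwirth and Wolff (1968).

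Theorem 2 needs a separate proof. Jaeckel's theory assumes identically distributed errors with finite Fisher information. The recent limit theory of Zhou and Yuan (2026) for minimizing mixed CVaR assumes continuous densities and confidence levels bounded away from one, whereas the levels of Set 1 approach one.

Section 2 defines the errors and deviations. Section 3 determines when CVaR regression is correct, and Section 4 gives its limit distribution. Sections 5 and 6 treat Set 1 and a new Set 3. Section 7 gives numerical values, and Section 8 concludes. The longer proofs are in Appendices A–D.

## 2. CVaR Quadrangle and Weighted Rockafellar Error

Fix $\alpha\in(0,1)$ and put $\tau=1-\alpha$. We write $[x]^+=\max(x,0)$ and $[x]^-=[-x]^+$. Recall that

$$
CVaR_{1-u}(X)=\min_y\Big\{y+\tfrac1uE[X-y]^+\Big\}=\max\Big\{E[\xi X]:0\le\xi\le\tfrac1u,\ E\xi=1\Big\},\tag{1}
$$

and that the minimum is attained exactly on the quantile set $VaR_{1-u}(X)$.

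The error and deviation of the CVaR quadrangle are

$$
\bar{\mathcal E}_\alpha(X)=\frac1\tau\int_0^1[CVaR_\beta(X)]^+d\beta-EX,\qquad
\bar{\mathcal D}_\alpha(X)=\frac1\tau\int_\alpha^1CVaR_\beta(X)\,d\beta-EX .
$$

For square-integrable $X$, the minimum of $\bar{\mathcal E}_\alpha(X-C_0)$ over $C_0$ equals $\bar{\mathcal D}_\alpha(X)$ and is attained only at $C_0=CVaR_\alpha(X)$ (Rockafellar et al. (2014)). CVaR regression of $V$ on $Y\in\mathbb R^m$ minimizes $\bar{\mathcal E}_\alpha(V-C_0-C^TY)$.

We place this deviation in a family. Call $\psi$ a *weight function* if $1/\psi$ is positive, continuous and concave on $(0,\tau]$, and $\int_0^\tau u\psi(u)\,du=1$. Define

$$
\mathcal D_\psi(X)=\int_0^\tau CVaR_{1-u}(X)\,u\psi(u)\,du-EX,\qquad
\varphi(u)=\int_{\min(u,\tau)}^\tau\psi(v)\,dv .
$$

The score $\varphi$ has mean one on $(0,1)$. The deviation $\bar{\mathcal D}_\alpha$ corresponds to

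$$
\psi_1(u)=\frac1{\tau u},\qquad \varphi_1(u)=\frac1\tau\Big[\ln\frac\tau u\Big]^+ .
$$

**Parameters for $n$ observations.** Let $r=\lceil n\tau\rceil$ and $P_k=\big(\frac{k-1}n,\min(\frac kn,\tau)\big)$ for $k=1,\dots,r$.

- Constraint weights: $\lambda_k=|P_k|/\tau$.
- Error weights: $\omega_k=\int_{P_k}u\psi(u)\,du$.
- Confidence levels: $\alpha_k=1-\omega_k/\int_{P_k}\psi(u)\,du$ for $k\ge2$, and any $\alpha_1$ with $1-\alpha_1\in P_1$.

Let $\mathcal E_\beta(X)=E\big[\frac\beta{1-\beta}[X]^++[X]^-\big]$ be the normalized Koenker–Bassett error. The *weighted Rockafellar error* is

$$
\mathcal E^\psi(X)=\min_{B_1,\dots,B_r}\Big\{\sum_k\omega_k\,\mathcal E_{\alpha_k}(X-B_k)\ :\ \sum_k\lambda_kB_k=0\Big\}.\tag{2}
$$

For $\psi=\psi_1$ we have $\omega_k=\lambda_k$. Then (2) is the Rockafellar error with Set 1, with the top level moved from one into its cell.

**Lemma 1.** *Let $X$ have $n$ equally probable atoms. The minimum of $\mathcal E^\psi(X-C_0)$ over $C_0$ equals $\mathcal D_\psi(X)$ and is attained only at $C_0=CVaR_\alpha(X)$.*

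**Proof.** The variables $b_k=C_0+B_k$ are unconstrained, and $C_0=\sum_k\lambda_kb_k$. By (1), $\mathcal E_{\alpha_k}(X-b_k)$ has the minimum $CVaR_{\alpha_k}(X)-EX$. Since $1-\alpha_k\in P_k$, the only minimizer is the $k$-th largest atom. Hence $C_0=CVaR_\alpha(X)$.

The function $u\mapsto u\,CVaR_{1-u}(X)$ is affine on each $P_k$, and $CVaR_{1-u}(X)$ is constant on $P_1$. Therefore $\int_{P_k}CVaR_{1-u}(X)\,u\psi(u)\,du=\omega_kCVaR_{\alpha_k}(X)$. Summing over $k$ completes the proof. □

Given $n$ observations, let $(\hat C_0,\hat C)$ be any measurable minimizer of $\mathcal E^\psi(V-C_0-C^TY)$ for the empirical distribution. This is a linear program whose size does not depend on $\psi$. By Lemma 1, $\hat C$ minimizes $\mathcal D_\psi(V-C^TY)$, and $\hat C_0$ is the empirical CVaR of $V-\hat C^TY$. For $\psi=\psi_1$ we obtain CVaR regression.

## 3. On the Correctness of CVaR Regression

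Suppose that a conditional distribution of $V$ is given for each $y$ in a set $\mathcal Y\subset\mathbb R^m$, with $CVaR_\alpha(V\mid Y=y)=c_0+c^Ty$. Put $\varepsilon=V-c_0-c^TY$. A *finite design* is a finitely supported distribution of $Y$ on $\mathcal Y$. We call CVaR regression *correct* for a design if $(c_0,c)$ minimizes $\bar{\mathcal E}_\alpha(V-C_0-C^TY)$.

**Theorem 1.** *Let the conditional distributions be continuous and square integrable. The following statements are equivalent.*

1. *CVaR regression is correct for every finite design.*
2. *For each pair $y\ne y'$ in $\mathcal Y$, it is correct for two different designs with support $\{y,y'\}$.*
3. *There is a number $q$ such that $P(\varepsilon>q\mid Y=y)=\tau$ for all $y$, and $P(\varepsilon>x\mid Y=y)$ does not depend on $y$ for $x\ge q$.*

**Proof.** See Appendix A. □

Thus, a common tail is necessary unless correctness is to depend on the design. We study efficiency in this model.

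## 4. Limit Distribution of the Regression Coefficients

A *tail* is a nonincreasing, absolutely continuous function $S$ on an interval $[q,\infty)$, with $S(q)=\tau$ and $S(\infty)=0$. Its density is $f=-S'$. Its inverse is $Q(u)=\inf\{x\ge q:S(x)\le u\}$ for $0<u<\tau$.

**Assumptions.**

- **(M1)** The observations $(V_i,Y_i)$ are independent and identically distributed. The vector $Y$ is bounded and has a positive definite covariance matrix $\Sigma$.
- **(M2)** $V=c_0+c^TY+\varepsilon$, and $P(\varepsilon>x\mid Y)=S(x)$ for $x\ge q$, where $S$ is a tail with $q+\tau^{-1}\int_q^\infty S=0$.

The last equation says that $CVaR_\alpha(V\mid Y)=c_0+c^TY$. Define

$$
J_\psi(S)=\int_0^\tau\psi(u)f(Q(u))\,du=\int_{\{S>0\}}\psi(S)f^2\,dx\in(0,\infty].
$$

Below, $U$ is uniform on $(0,1)$.

**Theorem 2.** *Let (M1) and (M2) hold, and let $\psi$ be a weight function. Then*

$$
\sqrt n\,(\hat C-c)\ \xrightarrow{d}\ N\big(0,\ v_\psi\Sigma^{-1}\big),\qquad v_\psi=\frac{\operatorname{Var}\varphi(U)}{J_\psi(S)^2},
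$$

*where $v_\psi=0$ if $J_\psi(S)=\infty$. Moreover, $\hat C_0-c_0+(\hat C-c)^TEY$ differs from the empirical $CVaR_\alpha$ of $\varepsilon_1,\dots,\varepsilon_n$ by $o_p(n^{-1/2})$.*

**Proof.** See Appendix B. □

The second statement shows that $\psi$ has no first-order effect on the fitted value at $EY$. We therefore compare slopes.

Two-step ES regression estimates the conditional quantile $c_0+c^TY+q$. It then applies least squares to an estimate of $c_0+c^TY+q+[\varepsilon-q]^+/\tau$. Under the regularity conditions of Barendse (2020) and He et al. (2023), the first step has no first-order effect. The asymptotic covariance of the slopes is then $v_{ES}\Sigma^{-1}$, where

$$
v_{ES}=K(S)/\tau^2,\qquad K(S)=\operatorname{Var}[\varepsilon-q]^+ .
$$

Under (M2), the covariances in Theorems 4.2 and 4.3 of Li et al. (2026), including the optimally weighted one, reduce to the same slope covariance. For tails with $K(S)<\infty$, define the efficiency

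$$
\operatorname{eff}_\psi(S)=\frac{v_{ES}}{v_\psi}=\frac{K(S)\,J_\psi(S)^2}{\tau^2\operatorname{Var}\varphi(U)}.\tag{3}
$$

It does not change when the tail is shifted or rescaled. From now on, we take $q=0$ and drop the normalization in (M2).

## 5. Efficiency with Set 1 of Parameters

For $\psi_1$ we have $\operatorname{Var}\varphi_1(U)=(2-\tau)/\tau$. Hence

$$
\operatorname{eff}_{\psi_1}(S)=\frac{K(S)\,I(S)^2}{\tau^3(2-\tau)},\qquad I(S)=\int_{\{S>0\}}\frac{f^2}{S}\,dx.\tag{4}
$$

The following lemma identifies a least favorable tail. Put $k(u,v)=\min(u,v)-uv$ and

$$
\Lambda_S(x)=\int_0^\infty k(S(x),S(y))\,dy=xS(x)+\int_x^\infty S-S(x)\int_0^\infty S.\tag{5}
$$

Since $[\varepsilon]^+=\int_0^\infty1\{\varepsilon>x\}\,dx$, we have $K(S)=\int_0^\infty\Lambda_S$.

**Lemma 2.** *Let $S_*$ be a tail with a positive density $f_*$ and $K(S_*)<\infty$. Suppose that $\Lambda_{S_*}$ is a constant multiple of $\psi(S_*)f_*^2$. Then every tail with $K(S)<\infty$ satisfies*

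$$
K(S)\,J_\psi(S)^2\ \ge\ K(S_*)\,J_\psi(S_*)^2 .
$$

*Equality holds if and only if $S(x)=S_*(x/\sigma)$ for some $\sigma>0$.*

**Proof.** Put $s(u)=1/f(Q(u))$, and define $s_*$ in the same way from $S_*$. Restrict the double integral for $K(S)$ to points where $f>0$, and substitute $u=S(x)$, $v=S(y)$. This gives

$$
K(S)\ge\int_0^\tau\!\!\int_0^\tau k(u,v)\,s(u)s(v)\,du\,dv,\tag{6}
$$

with equality exactly when $f>0$ almost everywhere on $\{S>0\}$.

Let $\pi$ be the probability measure on $(0,\tau)^2$ with density $k(u,v)s_*(u)s_*(v)/K(S_*)$. By the hypothesis, both of its marginal densities equal $\psi/(s_*J_\psi(S_*))$. With $\rho=s/s_*$, we obtain

$$
\frac{K(S)}{K(S_*)}\ge\int\rho(u)\rho(v)\,d\pi,\qquad
\frac{J_\psi(S)}{J_\psi(S_*)}=\int\frac{d\pi}{\rho(u)}=\int\frac{d\pi}{\rho(v)} .
$$

Hölder's inequality with three equal exponents gives

$$
1\le\int\rho(u)\rho(v)\,d\pi\cdot\int\frac{d\pi}{\rho(u)}\cdot\int\frac{d\pi}{\rho(v)},\tag{7}
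$$

which proves the bound.

The density of $\pi$ is positive, so equality in (7) forces $\rho$ to be a constant $\sigma$. Equality in (6) then gives $x=\int_{S(x)}^\tau s=\sigma\int_{S(x)}^\tau s_*$ wherever $S(x)>0$. This means that $S(x)=S_*(x/\sigma)$. The converse follows by scaling. □

Let $\operatorname{Ai}$ be the Airy function, and let $-a_0=-1.01879\ldots$ be the largest zero of $\operatorname{Ai}'$. Put

$$
\kappa(a)=-\operatorname{Ai}'(-a)/\operatorname{Ai}(-a).
$$

**Theorem 3.** *The equation $(1-\alpha)\kappa(a)^2=\alpha a$ has exactly one root $a\in(0,a_0)$. Define*

$$
e(\alpha)=\frac{16}{27(1+\alpha)}\Big(2\kappa(a)+\frac{a^2}{1-\alpha}\Big)^3 .
$$

1. *Every tail with $K(S)<\infty$ satisfies $\operatorname{eff}_{\psi_1}(S)\ge e(\alpha)$. Equality holds exactly for rescalings of*
$$
S_A(x)=(1-\alpha)\,\frac{\operatorname{Ai}(x-a)^2}{\operatorname{Ai}(-a)^2},\qquad x\ge0 .
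$$
2. *The function $e$ is strictly increasing, with*
$$
e(0+)=\frac{16}{27}a_0^6\approx0.663,\qquad e(1-)=\frac{64}9\Big(\frac{\Gamma(2/3)}{\Gamma(1/3)}\Big)^3\approx0.918 .
$$
3. *If $K(S)<\infty$, $S>0$, and the hazard rate $f/S$ is nonincreasing, then $\operatorname{eff}_{\psi_1}(S)\ge1$. Equality holds only for exponential tails. The efficiency is unbounded on this class.*

**Proof.** See Appendix C. □

**Note.** The theorem also applies to the two-step procedure with Set 2, because that procedure minimizes the same deviation.

## 6. Set 3 of Parameters for the Weighted Rockafellar Error

The statistic of (2) is determined by the constraint weights $\lambda_k$. The error weights are free, and we now use them to remove the loss.

Let $\Phi$ be the standard normal distribution function. Let $b>0$ be the root of

$$
\tau\,\Phi'(b)=\alpha\,b\,\Phi(b).\tag{8}
$$

It exists and is unique because $\Phi'(b)/(b\Phi(b))$ decreases from $\infty$ to $0$. Put $\gamma=\tau/\Phi(b)$ and

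$$
\psi_3(u)=\frac1{b\gamma\,\Phi'\big(\Phi^{-1}(u/\gamma)\big)},\qquad 0<u\le\tau .
$$

**Set 3 of parameters** consists of the numbers $\lambda_k,\omega_k,\alpha_k$ of Section 2 with $\psi=\psi_3$. Like Set 1, it depends only on $n$ and $\alpha$.

**Theorem 4.** *The function $\psi_3$ is a weight function, and $\operatorname{eff}_{\psi_3}(S)\ge1$ for every tail with $K(S)<\infty$. Equality holds exactly for rescalings of the normal tail $S_N(x)=\gamma\Phi(b-x)$. Every other weight function satisfies $\operatorname{eff}_\psi(S_N)<1$.*

**Proof.** See Appendix D. □

**Corollary 1.** *Let (M1) and (M2) hold with $K(S)<\infty$. Minimizing (2) with Set 3 gives slopes with asymptotic covariance at most $v_{ES}\Sigma^{-1}$. The inequality is strict unless $S$ is a shifted and rescaled copy of $S_N$.*

**Proof.** Combine Theorems 2 and 4. □

## 7. Numerical Values

The function $\kappa$ solves $\kappa'=-(\kappa^2+a)$, which gives

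$$
\kappa(a)=0.729011-0.531457a-0.112562a^2-0.039443a^3-0.015534a^4-\cdots.
$$

Table 1 lists rounded values obtained from this series. The levels $0.75$ and $0.9$ are those of the case study of Golodnikov et al. (2019).

**Table 1.** Worst-case efficiency of CVaR regression.

| $\alpha$ | 0.5 | 0.75 | 0.9 | 0.975 |
|---|---|---|---|---|
| $a$ | 0.3069 | 0.1415 | 0.0544 | 0.0134 |
| $e(\alpha)$ | 0.861 | 0.896 | 0.910 | 0.916 |

**Example 1.** Consider the generalized Pareto tail $S(x)=\tau(1+\xi x)^{-1/\xi}$ with $-1<\xi<1/2$. Here $I(S)=\tau/(1+\xi)$, and (4) becomes

$$
\operatorname{eff}_{\psi_1}(S)=\frac{2(1-\xi)-\tau(1-2\xi)}{(2-\tau)(1-\xi^2)^2(1-2\xi)}.\tag{9}
$$

For $\alpha=0.9$ and $\xi=-1/5,\ 0,\ 1/4,\ 1/3$, the values are $0.92,\ 1,\ 1.74,\ 2.60$.

## 8. Conclusions

For continuous, square-integrable conditional distributions, CVaR regression is correct for all finite designs precisely when the error tail does not depend on the factors. In this model, under (M1), (M2) and a finite second tail moment, its efficiency relative to two-step ES regression is at least $e(\alpha)$. The bound is attained by a squared Airy function. With Set 3, a linear program of the same size has efficiency at least one.

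These gains rely on the common tail. ES regression remains consistent in many models where the tail varies with the factors, and we make no such claim for Set 1 or Set 3.

## Appendix A. Proof of Theorem 1

By Section 2, correctness means that $CVaR_\alpha(\varepsilon)=0$ under the design and that $\delta=0$ minimizes $\bar{\mathcal D}_\alpha(\varepsilon-\delta^TY)$. Clearly, statement 1 implies statement 2.

*Statement 3 implies statement 1.* Let $S$ be the common survival function on $[q,\infty)$. Formula (1) gives $CVaR_\alpha(\varepsilon)=0$. For $u<\tau$, put $\xi_u=u^{-1}1\{\varepsilon>q,\ S(\varepsilon)<u\}$. This variable attains the maximum in (1) for $X=\varepsilon$, and $E[\xi_u\mid Y]=1$. Hence

$$
CVaR_{1-u}(\varepsilon-\delta^TY)\ge CVaR_{1-u}(\varepsilon)-\delta^TEY .
$$

Averaging over $u\in(0,\tau)$ shows that $\delta=0$ is a minimizer.

*Statement 2 implies statement 3.* Fix $y\ne y'$. Let $S_1$ and $S_0$ be the survival functions of $\varepsilon$ at $y$ and $y'$, and let $E_1,E_0$ be the corresponding expectations. Suppose that the regression is correct when $P(Y=y)=p$, for two values $p_1<p_2$ in $(0,1)$. Write $S_p=pS_1+(1-p)S_0$.

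Let $q$ be an $\alpha$-quantile of $\varepsilon$ for $p=p_1$. Then

$$
0=p_1\big(q+\tau^{-1}E_1[\varepsilon-q]^+\big)+(1-p_1)\big(q+\tau^{-1}E_0[\varepsilon-q]^+\big).
$$

By (1), each bracket is at least the corresponding conditional CVaR, which is zero. Both brackets therefore vanish, so $q$ is an $\alpha$-quantile of both distributions. By continuity, $S_1(q)=S_0(q)=\tau$.

Let $A=1\{Y=y\}$. A suitable change of slope subtracts $tA$ plus a constant from the residual, for any real $t$. Since $\varepsilon$ has a continuous distribution, the maximizer in (1) is unique. Thus $t\mapsto CVaR_{1-u}(\varepsilon-tA)$ is differentiable at zero, with derivative $-u^{-1}P(A=1,\ S_p(\varepsilon)<u)$. This function is 1-Lipschitz, so we may differentiate under the integral over $u$:

$$
\frac d{dt}\bar{\mathcal D}_\alpha(\varepsilon-tA)\Big|_{t=0}=p\Big(1-\frac{g(p)}\tau\Big),\qquad
g(p)=E_1\Big[1\{\varepsilon>q\}\ln\frac\tau{S_p(\varepsilon)}\Big].
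$$

It follows that $g(p_1)=g(p_2)=\tau$. Also $g(1)=\tau$, because $S_1(\varepsilon)$ is uniform under $E_1$.

The integrand is convex in $p$, and it is strictly convex when $\varepsilon>q$ and $S_1(\varepsilon)\ne S_0(\varepsilon)$. Equality at the three points $p_1<p_2<1$ therefore forces $S_1=S_0$ on $(q,\infty)$, almost surely under $E_1$.

Suppose that $(x_1,x_2)$, with $x_2\le\infty$, is a component of the open set $\{x>q:S_1(x)\ne S_0(x)\}$. It has probability zero under $E_1$, so $S_1$ is constant on it. The function $S_0$ is monotone and agrees with $S_1$ at both ends, so it equals the same constant. This contradiction shows that $S_1=S_0$ on $[q,\infty)$.

In particular, the two distributions have the same upper $\alpha$-quantile. Since the pair was arbitrary, this quantile can serve as $q$ for all $y$. □

## Appendix B. Proof of Theorem 2

Centering $Y$ changes only the intercept, so we assume that $EY=0$. We also assume that $n\alpha\ge1$.

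Concavity of $1/\psi$ has two consequences. The function $\ell(u)=u\psi(u)$ is nondecreasing, and there is a constant $M$ with $\psi(v)\le M\psi(u)$ for $u\le v\le\tau$. For the second fact, note that $1/\psi$ is bounded and that $1/\psi(v)\ge\min(1/\psi(u),1/\psi(\tau))$. We extend $\ell$ by the value $\ell(\tau)$ to $u>\tau$.

**Step 1. Decomposition.** Let $T_k(x)$ be the sum of the $k$ largest entries of $x\in\mathbb R^n$. The function $nu\,CVaR_{1-u}(x)$ interpolates the values $T_k(x)$ linearly at $u=k/n$. Hence

$$
n\mathcal D_\psi(x)=\sum_{k\ge1}w_kT_k(x)-\sum_ix_i,\qquad w_k=\int_0^\tau\big[1-|nu-k|\big]^+\psi(u)\,du .
$$

We have $w_k=0$ for $k\ge n\tau+1$. Furthermore,

$$
w_k\le\frac2k\,\ell\Big(\frac{k+1}n\Big),\qquad nw_{\lceil nu\rceil}\to\psi(u)\quad(0<u<\tau),\qquad
\varphi_{nj}:=\sum_{k\ge j}w_k=n\int_{(j-1)/n}^{j/n}\varphi .\tag{B1}
$$

Put $U_i=S(\varepsilon_i)$ if $\varepsilon_i>q$. Otherwise, draw $U_i$ independently and uniformly from $(\tau,1)$. By (M2), the $U_i$ are independent uniform variables, independent of all the $Y_i$. Let $(j)$ denote the index of the $j$-th smallest $U_i$, and let $N=\#\{i:\varepsilon_i>q\}$. Almost surely, for $j\le N$, the value $\varepsilon_{(j)}=Q(U_{(j)})$ is the $j$-th largest error.

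For $\theta\in\mathbb R^m$, put $d_i=\theta^TY_i/\sqrt n$ and

$$
\Delta_k(\theta)=T_k(\varepsilon-d)-T_k(\varepsilon)+\sum_{j\le k}d_{(j)} .
$$

The vector $\sqrt n(\hat C-c)$ minimizes the convex function

$$
L_n(\theta)=n\mathcal D_\psi(\varepsilon-d)-n\mathcal D_\psi(\varepsilon)=-\theta^TZ_n+\sum_kw_k\Delta_k(\theta),\qquad
Z_n=\frac1{\sqrt n}\sum_j(\varphi_{nj}-1)Y_{(j)} .
$$

The $Y_{(j)}$ are independent copies of $Y$. Since $\varphi(u)\le\ell(\tau)\ln(1/u)$, we have $\max_j\varphi_{nj}=O(\ln n)$ and $n^{-1}\sum_j(\varphi_{nj}-1)^2\to\operatorname{Var}\varphi(U)$. Lindeberg's theorem gives $Z_n\xrightarrow{d}N(0,\operatorname{Var}\varphi(U)\,\Sigma)$.

**Step 2. Indices $k\ge N$ are negligible.** Let $\theta$ range over a fixed ball. Choose a constant $H>0$ such that $|d_i-d_j|\le h:=H/\sqrt n$ on this ball.

For $k<n$, let $A$ index the $k$ largest errors, and let $x$ be the next largest error. Then

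$$
0\le T_k(\varepsilon-d)-\sum_{i\in A}(\varepsilon_i-d_i)\le h\,\#\{i\in A:\varepsilon_i<x+h\}.\tag{B2}
$$

Indeed, the $k$ largest entries of $\varepsilon-d$ are reached from $A$ by exchanging pairs of indices. An exchange that removes $i$ gains at most $x-\varepsilon_i+h$. This is at most $h$, and it is positive only if $\varepsilon_i<x+h$.

For $k<N$, the middle expression in (B2) equals $\Delta_k$. For $k\ge N$, it differs from $\Delta_k$ by at most $h(k-N)$, and $x\le q$. Let $N^*$ be the largest number of errors above $q$ in an interval of length $h$. In both cases,

$$
|\Delta_k|\le h\big(2[k-N]^++N^*\big).\tag{B3}
$$

The Glivenko–Cantelli theorem and continuity of $S$ give $N^*=o_p(n)$. Also $N=n\tau+O_p(\sqrt n)$.

There are $O_p(\sqrt n)$ indices $k\ge N$ with $w_k\ne0$. Uniformly over them, $w_k=O_p(1/n)$ and $\Delta_k=o_p(\sqrt n)$. Consequently, uniformly on the ball,

$$
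L_n(\theta)=-\theta^TZ_n+\int_0^1r_n(u,\theta)\,du+o_p(1),\tag{B4}
$$

where $r_n(u,\theta)=nw_k\Delta_k(\theta)1\{k<N\}\ge0$ with $k=\lceil nu\rceil$.

**Step 3. A single level.** For almost every $u\in(0,\tau)$, the function $S$ is differentiable at $x=Q(u)>q$ with $f(x)>0$. Fix such a $u$, and let $k=\lceil nu\rceil$. We show that

$$
\Delta_k(\theta)\xrightarrow{p}\tfrac12f(x)\,\theta^T\Sigma\theta.\tag{B5}
$$

The argument is the usual one for quantile regression (Knight (1998)). By (1), $T_k(\varepsilon-d)-kx-\sum_i[\varepsilon_i-x]^+=\min_yA_n(y,\theta)$, where

$$
A_n(y,\theta)=\frac{ky}{\sqrt n}+\sum_i\Big([\varepsilon_i-x-\delta_i]^+-[\varepsilon_i-x]^+\Big),\qquad\delta_i=\frac y{\sqrt n}+d_i .
$$

Put $\chi_i=1\{\varepsilon_i>x\}$. The $i$-th summand equals

$$
-\delta_i\chi_i+\int_0^{\delta_i}\big(\chi_i-1\{\varepsilon_i>x+t\}\big)\,dt .
$$

The integral has conditional mean $\frac12f(x)\delta_i^2+o(1/n)$, uniformly in $Y_i$. It is bounded by $|\delta_i|1\{|\varepsilon_i-x|\le|\delta_i|\}$, so its variance is $o(1/n)$. With $\zeta_n=(k-\sum_i\chi_i)/\sqrt n=O_p(1)$, we obtain

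$$
A_n(y,\theta)=y\zeta_n-\sum_i\chi_id_i+\tfrac12f(x)\big(y^2+\theta^T\Sigma\theta\big)+o_p(1).
$$

We use the convexity lemma of Pollard (1991): random convex functions that converge pointwise in probability to a finite deterministic limit converge uniformly on compact sets, in probability. It makes the expansion locally uniform in $y$. Convexity and $f(x)>0$ then keep the minimizer bounded in probability.

Minimizing over $y$ and subtracting the result for $\theta=0$ gives

$$
T_k(\varepsilon-d)-T_k(\varepsilon)=-\sum_i\chi_id_i+\tfrac12f(x)\,\theta^T\Sigma\theta+o_p(1).
$$

Given the $U_i$, the difference $\sum_{j\le k}d_{(j)}-\sum_i\chi_id_i$ is a sum of $\sqrt n|\zeta_n|$ independent centered terms of variance $O(1/n)$. It is therefore $o_p(1)$, which proves (B5).

Since $\Delta_k$ is convex in $\theta$, (B5) holds uniformly on the ball. Thus, for almost every $u$ and uniformly on the ball,

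$$
r_n(u,\theta)\xrightarrow{p}r(u,\theta):=\tfrac12\psi(u)f(Q(u))\,\theta^T\Sigma\theta,\tag{B6}
$$

where $r=0$ for $u>\tau$. Note that $\int_0^1r\,du=\frac12J_\psi\,\theta^T\Sigma\theta$.

**Step 4. The case $J_\psi=\infty$.** Fix $\eta>0$. By (B6) and bounded convergence, for every $L>0$,

$$
\int_0^1\min\Big(L,\min_{|\theta|=\eta}r_n\Big)du\ \xrightarrow{p}\ \int_0^1\min\Big(L,\min_{|\theta|=\eta}r\Big)du .
$$

The right side tends to infinity with $L$. By (B4), $\min_{|\theta|=\eta}L_n(\theta)>0=L_n(0)$ with probability tending to one. On this event, all minimizers lie in $\{|\theta|<\eta\}$. Hence $\sqrt n(\hat C-c)\xrightarrow{p}0$.

**Step 5. The case $J_\psi<\infty$.** Fix $\theta$. Again, $\int\min(L,r_n)\,du\xrightarrow{p}\int\min(L,r)\,du$. We must show that $\int[r_n-L]^+du$ is small in probability, for large $L$ and all large $n$.

For $0<\eta<1$, the event $\Omega_\eta=\{U_{(j)}\ge\eta j/n\text{ for all }j\}$ has probability $1-\eta$ (Daniels (1945)). On this event, $\ell((k+1)/n)\le(M/\eta)\,\ell(U_{(k+1)})$. By (B1) and (B2), on $\Omega_\eta$ we have $r_n(u,\theta)\le(2M/\eta)R_k$, where

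$$
R_k=\frac{nh}k\,\ell(U_{(k+1)})\,N_k\,1\{U_{(k+1)}<\tau\},\qquad N_k=\#\{j\le k:\varepsilon_{(j)}<\varepsilon_{(k+1)}+h\}.
$$

Here $k<n$, and we put $R_n=0$.

Given $U_{(k+1)}=v<\tau$, the count $N_k$ is binomial with $k$ trials and success probability $v^{-1}\int_{Q(v)}^{Q(v)+h}f$. Put $p=f\sqrt{\psi(S)}$ on $\{x>q:S(x)>0\}$, and $p=0$ elsewhere. Then $\int p^2=J_\psi<\infty$. The Hardy–Littlewood maximal function $p^*(x)=\sup_{t>0}t^{-1}\int_x^{x+t}p$ is therefore square integrable.

Since $\psi(v)\le M\psi(S(x))$ for $x\ge Q(v)$, the conditional mean of $R_k$ satisfies

$$
\bar R_k=nh\,\psi(v)\int_{Q(v)}^{Q(v)+h}f\ \le\ G(v):=H^2\sqrt{M\psi(v)}\;p^*(Q(v)).
$$

Put $G=0$ on $[\tau,1]$. Then $\int_0^1G=H^2\sqrt M\int p\,p^*<\infty$. The conditional variance of $R_k$ is at most $\ell(\tau)(nh/k)\,G(U_{(k+1)})$.

The average of the distributions of $U_{(1)},\dots,U_{(n)}$ is uniform. The Cauchy–Schwarz inequality therefore gives

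$$
\frac1n\sum_{k<n}E|R_k-\bar R_k|\le\Big(\ell(\tau)\,h\sum_{k<n}\frac1k\Big)^{1/2}\Big(\int_0^1G\Big)^{1/2}\to0 .
$$

It follows that

$$
\limsup_n\ \frac1n\sum_{k<n}E[R_k-L]^+\le\int_0^1[G-L]^+,
$$

and the right side tends to zero as $L\to\infty$. Since $\eta$ is arbitrary, we conclude that $\int r_n\,du\xrightarrow{p}\int r\,du$. Thus

$$
L_n(\theta)=-\theta^TZ_n+\tfrac12J_\psi\,\theta^T\Sigma\theta+o_p(1).
$$

By the convexity lemma this holds locally uniformly in $\theta$. Hence $\sqrt n(\hat C-c)=(J_\psi\Sigma)^{-1}Z_n+o_p(1)$, which gives the stated limit.

**Step 6. The intercept.** The quantity $n\tau\,CVaR_\alpha$ is a convex combination of $T_{\lfloor n\tau\rfloor}$ and $T_{\lceil n\tau\rceil}$. For these two indices, (B3) gives

$$
T_k(\varepsilon-d)-T_k(\varepsilon)=\Delta_k-\frac{\theta^T}{\sqrt n}\sum_{j\le k}Y_{(j)}=o_p(\sqrt n),
$$

uniformly on balls. Divide by $n\tau$ and take $\theta=\sqrt n(\hat C-c)=O_p(1)$. □

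## Appendix C. Proof of Theorem 3

We use standard properties of the Airy function (Olver et al. (2010), Chapter 9). It solves $\operatorname{Ai}''(z)=z\operatorname{Ai}(z)$, it decays faster than exponentially as $z\to\infty$, and $\operatorname{Ai}>0>\operatorname{Ai}'$ on $(-a_0,\infty)$. Differentiation verifies that

$$
\int_z^\infty\operatorname{Ai}^2=\operatorname{Ai}'^2-z\operatorname{Ai}^2,\qquad
\int_z^\infty\operatorname{Ai}'^2=\tfrac13\big(z^2\operatorname{Ai}^2-z\operatorname{Ai}'^2-2\operatorname{Ai}\operatorname{Ai}'\big),\tag{C1}
$$

where the right sides are evaluated at $z$.

Since $\kappa'=-(\kappa^2+a)$, the function $\kappa$ decreases from $\kappa(0)>0$ to zero on $[0,a_0]$. This proves that the root $a$ exists and is unique. Writing $\kappa=\kappa(a)$, its equation becomes

$$
\tau(\kappa^2+a)=a.\tag{C2}
$$

*Statement 1.* Since $a<a_0$, the function $S_A$ is a tail with a positive density $f_A$. Put $D=\tau/\operatorname{Ai}(-a)^2$. By (C1),

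$$
\int_x^\infty S_A=D\operatorname{Ai}'(x-a)^2-(x-a)S_A(x).
$$

In particular, $\int_0^\infty S_A=\tau(\kappa^2+a)=a$ by (C2). Substituting into (5), the terms containing $S_A(x)$ cancel:

$$
\Lambda_{S_A}(x)=D\operatorname{Ai}'(x-a)^2=\frac{f_A(x)^2}{4S_A(x)} .
$$

This is the hypothesis of Lemma 2 for $\psi_1$. So $S_A$ and its rescalings are the only minimizers of (4).

Integrating the last identity gives $K(S_A)=I(S_A)/4$. By (C1) and (C2),

$$
I(S_A)=\frac{4\tau}3\big(a^2+a\kappa^2+2\kappa\big)=\frac{4\tau}3\Big(\frac{a^2}\tau+2\kappa\Big).
$$

The minimum of (4) is therefore $I(S_A)^3/\big(4\tau^3(2-\tau)\big)=e(\alpha)$.

*Statement 2.* Let $W$ have the survival function $S/\tau$ and the hazard rate $\mathsf h$. Formula (4) reads

$$
\operatorname{eff}_{\psi_1}(S)=\big(E\mathsf h(W)\big)^2\ \frac{EW^2-\tau(EW)^2}{2-\tau}.\tag{C3}
$$

For a fixed distribution of $W$ with $EW^2<2(EW)^2$, this expression is strictly decreasing in $\tau$.

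For $S_A$, the hazard rate is $-2\operatorname{Ai}'/\operatorname{Ai}$ evaluated at $z=x-a$. By (C1), its derivative is $2\operatorname{Ai}(z)^{-2}\int_z^\infty\operatorname{Ai}^2>0$. Hence $P(W>x+y)<P(W>x)P(W>y)$ for $x,y>0$. Integration over $x$ and $y$ gives $EW^2<2(EW)^2$.

Now let $\alpha<\alpha'$, and take the distribution of $W$ that is least favorable at $\alpha'$. Its efficiency at $\alpha$ is less than $e(\alpha')$ by (C3), and at least $e(\alpha)$ by statement 1. Thus $e(\alpha)<e(\alpha')$.

As $\alpha\to0$, we have $a\to a_0$ and $\kappa\to0$. As $\alpha\to1$, we have $a\to0$ and $a^2/\tau=a(\kappa^2+a)\to0$. The limits follow from $\kappa(0)=3^{1/3}\Gamma(2/3)/\Gamma(1/3)$.

*Statement 3.* Define $\pi$ and $\rho$ as in the proof of Lemma 2, now with $S_*(x)=\tau e^{-x}$. Then $s_*(u)=1/u$ and $K(S_*)=\tau(2-\tau)$. The marginal density of $\pi$ is proportional to $1-\tau+\ln(\tau/u)$, which decreases in $u$. The function $1/\rho(u)=f(Q(u))/u$ is the hazard rate at $Q(u)$, so it is nondecreasing in $u$. Chebyshev's inequality for monotone functions gives

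$$
\int\frac{d\pi}{\rho(u)}\le\frac1\tau\int_0^\tau\frac{du}{\rho(u)}=\frac{I(S)}\tau .
$$

Inequalities (6) and (7) do not use the hypothesis on $\Lambda_{S_*}$. They yield $K(S)I(S)^2\ge\tau^3(2-\tau)$, as required. Equality forces $\rho$ to be constant, so the tail is exponential. Finally, (9) tends to infinity as $\xi\uparrow1/2$. □

## Appendix D. Proof of Theorem 4

Let $f_N$ and $Q_N$ be the density and inverse of $S_N$. Integration gives

$$
\int_x^\infty S_N=(b-x)S_N(x)+f_N(x).
$$

By (8), $\int_0^\infty S_N=\tau b+\alpha b=b$. Formula (5) then gives $\Lambda_{S_N}=f_N$, and hence $K(S_N)=\tau$.

We have $\psi_3(u)=1/\big(bf_N(Q_N(u))\big)$. Its score is therefore $\varphi_3=Q_N/b$ on $(0,\tau)$, which has integral one. The function $t\mapsto\Phi'(\Phi^{-1}(t))$ is concave, because its derivative is $-\Phi^{-1}(t)$. So $\psi_3$ is a weight function.

Since $\psi_3(S_N)f_N^2=f_N/b=\Lambda_{S_N}/b$, Lemma 2 applies. It shows that the rescalings of $S_N$ are the only minimizers of $\operatorname{eff}_{\psi_3}$.

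Let $\psi$ be any weight function. Using $f_N=\Lambda_{S_N}$ and $\varphi(U)=\int_0^\tau\psi(u)1\{U<u\}\,du$, we obtain

$$
J_\psi(S_N)=b\int_0^\tau\!\!\int_0^\tau k(u,v)\,\psi(u)\psi_3(v)\,du\,dv=b\operatorname{Cov}\big(\varphi(U),\varphi_3(U)\big).
$$

Also $b^2\operatorname{Var}\varphi_3(U)=K(S_N)=\tau$. Substitution into (3) gives

$$
\operatorname{eff}_\psi(S_N)=\operatorname{Corr}\big(\varphi(U),\varphi_3(U)\big)^2 .
$$

For $\psi=\psi_3$ this equals one, which proves the lower bound and its equality case. Conversely, the value one forces $\varphi$ to be an affine function of $\varphi_3$. Both scores vanish on $(\tau,1)$ and have mean one, so $\varphi=\varphi_3$ and $\psi=\psi_3$. □
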